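\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Lip}{\mathrm{Lip}}

\title{Curses of Covariate Shifts Beyond Small Steps and Linear Models:\\ Exact Rates, a Sharp Threshold, and ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adversary who moves covariates along the gradient of a fixed model's risk also selects the data from which the next model is learned. For linear logistic classification, Liang (2024) showed that the covariates align with a direction orthogonal to the Bayes optimal model at rate $O(\log^2T/T^2)$. That result needs an orthogonality relation between the two models, a small step size, and an assumption that the trajectory visits a prescribed region. We remove all three hypotheses and extend the rate to nonlinear models. (1) For any two linearly independent linear models and any step size, every unbounded trajectory converges to an explicit direction. In Liang's setting the rate is exactly of order $\log^2T/T^2$, and we compute the constant. (2) In that setting, every training covariate that moves at all converges in direction when the normalized step size is at most $8$, and no larger constant works. (3) For ReLU networks of any depth, a covariate that is once misclassified with enough confidence follows one of finitely many rays, up to an $O(\log T)$ error. This holds for every step size if the Bayes model is linear, and for small fixed step sizes if it is itself a network.
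\end{abstract}

\section{Introduction}

Adversarial examples are commonly produced by gradient ascent on the input of a trained model \citep{goodfellow,madry}. Applied to every point of a distribution, this procedure discretizes a Wasserstein gradient flow of the risk. If the law of the label given the covariate stays fixed, the outcome is a covariate shift. What a learner gains from the shifted data depends on where the shift leads.

\citet{liang} found that the destination depends on the task. In linear regression the covariates align exponentially fast with the part of the signal not yet learned, which he called a blessing. In logistic classification they align slowly with a direction orthogonal to the signal, which he called a curse. The regression dynamic is linear and is solved there in closed form. The classification theorem is the hard part, and it is conditional: it applies once the trajectory satisfies two inequalities, and the trajectory is not proved to reach them. The theorem also restricts the model and the step size, and bounds the rate only from above. Neural networks are left as an open problem.

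This paper answers the following question.
\begin{quote}\it
Which covariates converge in direction under adversarial shift in classification, to which direction, and how fast, when the steps need not be small and the models need not be linear?
\end{quote}
For linear models, the limit is the direction in which the current model is most confident without the Bayes model agreeing with it. For networks without biases, it satisfies the first-order conditions of the same problem. The rate $\log^2T/T^2$ holds for networks with or without biases, and it cannot be improved.

\subsection{Background and Literature Review}

\paragraph{The curse in classification}
Let $\theta$ and $\theta^\star$ be the current and the Bayes optimal linear models, and let $\gamma$ be the step size. Put
\begin{equation}\label{eq:eta}
\eta=\gamma\|\theta\|^2,\qquad r=\|\theta^\star-\theta\|^2/\|\theta\|^2>0 .
\end{equation}
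The classification theorem of \citet{liang}, which is the closest earlier result, assumes that $\theta\perp\theta^\star-\theta$ and $\eta<1/(2(2+r))$. It further assumes that at some time $a=\ip{x_t}{\theta}$ is large, $s=\ip{x_t}{\theta^\star}$ is negative, and
\[
\frac{ae^s}{1-e^{2s}}<1,\qquad \frac{ae^s}{1+e^s}\ge\frac{1+1/a}{1+r+1/a}.
\]
It concludes directional convergence at rate $O(\log^2T/T^2)$. The model, the dynamic, and the reduction of the linear case to two scalar statistics all come from that paper. We know of no later result that weakens these hypotheses.

\paragraph{Directional convergence}
Gradient descent on separable logistic regression converges in direction \citep{soudry}, and does so for any constant step size \citep{wu}. For homogeneous networks, \citet{lyu} use a monotone normalized margin to show that limit directions satisfy Karush--Kuhn--Tucker (KKT) conditions, and \citet{ji} prove directional convergence of gradient flow. These works move parameters rather than covariates. We borrow the idea of a monotone normalized objective from them. More recently, \citet{do} proved that gradient flow of any $C^1$ function definable in an o-minimal structure converges in direction. This gives a limit for the continuous-time version of our linear problem. It does not identify the limit or the rate, and it does not cover fixed steps or ReLU models.

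\paragraph{Subgradient sequences}
We compare iterates with continuous limit curves and use a Lyapunov function with few critical values, following \citet{benaim} and \citet{davis}. Lemma~\ref{lem:slopes} is the polyhedral case of the projection formula of \citet{bolte}. \citet{lai} bound the diameter of a subgradient sequence by its change in function value, on bounded sets and for small decreasing steps. Lemma~\ref{lem:ascent} is an inequality of that type for piecewise affine functions. It is global, and its discretization error does not accumulate over time.

\subsection{Problem Setup}

Let $X$ be a real Hilbert space, such as $\ell^2_{\mathbb N}$, and let $\sigma(z)=1/(1+e^{-z})$. Given $x\in X$, the label is $\mathrm{Bernoulli}(\sigma(f^\star(x)))$. The expected logistic loss of a model $f$ at $x$ is
\[
U(x)=\log(1+e^{f(x)})-f(x)\,\sigma(f^\star(x)).
\]

\paragraph{Models}
A \emph{network} is a continuous piecewise affine function, with finitely many pieces, of the orthogonal projection of $x$ onto a finite-dimensional subspace. Linear models and finite ReLU networks of any depth, with or without biases, are examples. The Clarke subdifferential $\partial f(x)$ is the convex hull of the slopes of the full-dimensional closed pieces containing $x$.

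\paragraph{Adversarial dynamics}
Each covariate $x_0$ performs gradient ascent on $U$ with step size $\gamma>0$:
\begin{equation}\label{eq:dyn}
x_{t+1}=x_t+\gamma\,(p_tv_t-\lambda_tv_t^\star),\qquad v_t\in\partial f(x_t),\quad v_t^\star\in\partial f^\star(x_t).
\end{equation}
The subgradients may be chosen arbitrarily, and
\[
a_t=f(x_t),\qquad s_t=f^\star(x_t),\qquad p_t=\sigma(a_t)-\sigma(s_t),\qquad \lambda_t=a_t\sigma'(s_t).
\]
We also write $q_t=a_te^{s_t}$. Constants in $O(\cdot)$ may depend on the trajectory.

\paragraph{Linear models}
Suppose $f=\ip{\cdot}{\theta}$ and $f^\star=\ip{\cdot}{\theta^\star}$, with $\theta,\theta^\star$ linearly independent. Define
\begin{gather*}
A=\gamma\|\theta\|^2,\qquad B=\gamma\|\theta^\star\|^2,\qquad \rho=\gamma\ip{\theta}{\theta^\star},\qquad \kappa=\rho/B,\\
\theta_\perp=\theta-\kappa\theta^\star,\qquad \alpha=\gamma\|\theta_\perp\|^2,\qquad u_t=\ip{x_t}{\theta_\perp}=a_t-\kappa s_t,\qquad d_t=a_t-s_t .
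\end{gather*}
The \emph{best-response setting} is the one studied by Liang. There $\theta$ is the projection of $\theta^\star$ onto the span of the training covariates, and $x_0$ lies in that span. We use only the two consequences $\theta\perp\theta^\star-\theta$ and $a_0=s_0$. In this setting $A=\rho=\eta$ and $B=\eta(1+r)$.

\section{Main Results}

\subsection{Adversarial Covariate Shifts: Directions and Rates}\label{sec:main}

For linear models, define
\[
\Delta=\begin{cases}\theta_\perp/\|\theta_\perp\|,&\rho\ge0,\\ \theta/\|\theta\|,&\rho<0,\end{cases}
\qquad\qquad \err_T=1-\Big|\Big\langle\frac{x_T}{\|x_T\|},\Delta\Big\rangle\Big| ,
\]
with $\err_T=1$ if $x_T=0$. The vector $\Delta$ maximizes $\ip{x}{\theta}$ over unit vectors with $\ip{x}{\theta^\star}\le0$. When $\theta\perp\theta^\star-\theta$, it is Liang's curse direction.

\begin{theorem}[Linear models: directional convergence at any step size]\label{thm:linear}
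Let $\theta,\theta^\star$ be linearly independent, and let $\gamma>0$ and $x_0\in X$ be arbitrary. Then $\err_T\to0$ if and only if $(x_t)$ is unbounded. In that case,
\[
\err_T=\begin{cases}
\dfrac{1+o(1)}{2(AB-\rho^2)}\cdot\dfrac{\log^2T}{T^2},&\rho>0,\\[3mm]
\dfrac{2+o(1)}{AB}\cdot\dfrac{\log^2T}{T^2},&\rho=0,\\[3mm]
O(T^{-2}),&\rho<0 .
\end{cases}
\]
\end{theorem}

The next theorem decides unboundedness from the starting point.

\begin{theorem}[Linear models: which covariates escape]\label{thm:escape}
Let $\theta,\theta^\star$ be linearly independent.
\begin{enumerate}
\item[(a)] If $\max\{B,\rho\}\le4$, the trajectory is unbounded for Lebesgue almost every $(a_0,s_0)\in\mathbb R^2$. It is also unbounded whenever $u_0\ne0$ and $u_0d_0\ge0$.
\item[(b)] For every $\gamma>0$ there is $u_*$ such that the trajectory is unbounded whenever $|u_0|\ge u_*$ and $u_0d_0\ge0$.
\item[(c)] In the best-response setting with $\eta\le8$ and any $r>0$, the trajectory is unbounded whenever $a_0\neq0$.
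\item[(d)] In the best-response setting with any $\eta>8$ and all sufficiently large $r$, there are arbitrarily small $a_0>0$ with bounded trajectories.
\end{enumerate}
\end{theorem}

\begin{remark}
Consider the best-response setting with $\eta\le8$. A covariate with $a_0=0$ never moves, and every other covariate satisfies
\[
\err_T\sim\frac{\log^2T}{2\eta^2r\,T^2}.
\]
So the assumption on the trajectory is unnecessary, the bound $1/(2(2+r))$ on $\eta$ becomes the optimal constant $8$, and the logarithm in the rate cannot be removed. Liang's hypotheses imply $\rho\le B<1/2$ and $u_t,d_t>0$ at some time, so his theorem follows from Theorems~\ref{thm:linear} and~\ref{thm:escape}(a). For general models, the limit is orthogonal to $\theta^\star$ exactly when $\ip{\theta}{\theta^\star}\ge0$.
\end{remark}

We now let both models be nonlinear. The dynamic then has no two-dimensional reduction, and a trajectory may switch between affine pieces forever.

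\begin{theorem}[Networks: directional convergence]\label{thm:net}
Let $f,f^\star$ be networks. There are a finite set $W\subset X\setminus\{0\}$ and $\gamma_0\in(0,\infty]$, with $\gamma_0=\infty$ if $f^\star$ is linear and nonzero, such that for each $\gamma\in(0,\gamma_0)$ the following holds for some $R$. If at some time $t_0$
\begin{equation}\label{eq:enter}
a_{t_0}s_{t_0}<0,\qquad |a_{t_0}|\ge R,\qquad |s_{t_0}|\ge\log|a_{t_0}| ,
\end{equation}
then there is $w\in W$ with
\[
x_T=\gamma Tw+O(\log T),\qquad\text{and hence}\qquad
1-\Big\langle\frac{x_T}{\|x_T\|},\frac{w}{\|w\|}\Big\rangle=O\Big(\frac{\log^2T}{T^2}\Big).
\]
Moreover:
\begin{enumerate}
\item[(a)] If $f,f^\star$ are positively homogeneous and $\varsigma$ is the sign of $a_{t_0}$, then $w/\|w\|$ is a KKT point of $\max\{\varsigma f(x):\varsigma f^\star(x)\le0,\ \|x\|\le1\}$. Precisely, for some $\bar\lambda\ge0$,
\[
\varsigma w\in\partial f(w)-\bar\lambda\,\partial f^\star(w),\qquad \varsigma f^\star(w)\le0,\qquad \bar\lambda f^\star(w)=0 .
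\]
\item[(b)] If $f^\star=\ip{\cdot}{\theta^\star}\neq0$ and $\gamma\,\Lip(f)\|\theta^\star\|<4$, then \eqref{eq:enter} may be replaced by $U(x_{t_0})\ge R$.
\end{enumerate}
\end{theorem}

\begin{remark}
Condition \eqref{eq:enter} holds at every distant point of a ray along which $f$ and $f^\star$ eventually have slopes of opposite signs. Some condition is needed, because $U$ may have local maxima. Part (b) is a dichotomy for all starting points: either the loss stays below $R$ forever, or the covariate converges in direction at the stated rate. By Theorem~\ref{thm:linear}, that rate is optimal over the class of networks.
\end{remark}

\subsection{Impact on the Learner: Scale and Decision Boundary}\label{sec:learner}

As in the sequential game of \citet{liang}, let a linear learner respond to the shifted data. Normalize $n$ shifted covariates to $\hat x^i=x_T^i/\|x_T^i\|$, draw independent labels $y^i$ at these points, and take one gradient step of size $\beta>0$:
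\[
\theta^{(1)}=\theta-\frac\beta n\sum_{i=1}^n\big(\sigma(\ip{\hat x^i}{\theta})-y^i\big)\hat x^i .
\]

\begin{corollary}[Linear models: the learner's response]\label{cor:learner}
If the $n$ trajectories are unbounded, then $\limsup_{T\to\infty}\mathbb E\|\theta^{(1)}-\bar\theta\|^2\le\beta^2/(4n)$, where
\[
\bar\theta=\theta-\beta\big(\sigma(\ip{\Delta}{\theta})-\sigma(\ip{\Delta}{\theta^\star})\big)\Delta .
\]
If $\rho\ge0$, then $\bar\theta=\kappa\theta^\star+(1-\beta/\beta_0)\theta_\perp$ with $\beta_0=\|\theta_\perp\|/(\sigma(\|\theta_\perp\|)-\frac12)$. If $\rho<0$, then $\ip{\bar\theta-\theta}{\theta^\star}>0$.
\end{corollary}

\begin{remark}
For $\rho\ge0$ the component along $\theta^\star$ does not improve, which is Liang's curse on the learner. The same data do correct the orthogonal component. For $\rho>0$ and $\beta=\beta_0$, the limit $\bar\theta=\kappa\theta^\star$ has the Bayes decision boundary, and only its scale can be wrong.
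\end{remark}

\subsection{Intuition of the Proof}

Take $a_t$ large and $s_t$ negative. Then $p_t\approx1$ and $\lambda_t\approx q_t$, so the covariate climbs $f$ against a soft wall located at $f^\star\approx-\log f$. For linear models with $\rho>0$ this gives $q_{t+1}\approx q_te^{\rho-Bq_t}$. This is the Ricker map, whose fixed point is unstable for $\rho>2$ \citep{may}. Monotone envelopes are therefore unsuited to large steps. We only show that $q_t$ stays between two positive constants, which already forces $s_t=-\log t+O(1)$.

For networks, we cut the space by finitely many hyperplanes that contain all kinks and the Bayes decision boundary. After projecting out the normals of the hyperplanes within distance $O(\log t)$, both the wall force and the choice of subgradient become negligible. This gives $x_t/t\to\gamma w$. The deviation $x_t-\gamma tw$ then climbs $f-\ip{w}{\cdot}$ in the same projected sense. Lemma~\ref{lem:ascent} implies that a deviation larger than $C\log t$ would grow linearly, which is impossible.

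\section{Discussion and Future Work}

We showed that the curse in classification persists for large steps and general linear models, and that its rate persists for ReLU networks. Two questions remain open.

\paragraph{Bounded Trajectories}
For large steps, Theorem~\ref{thm:escape}(d) produces bounded trajectories that are not fixed points. We do not know whether their starting points can have positive measure.

\paragraph{Nonlinear Bayes Models}
When $f^\star$ is nonlinear, the bound $\gamma<\gamma_0$ is used only to keep $q_t$ bounded. We have not determined the largest admissible $\gamma_0$, nor which element of $W$ a given covariate selects.

\appendix
\section{Proofs}

The lemmas of Section~\ref{sec:lemmas} do not use the theorems. Replacing $(f,f^\star)$ by $(-f,-f^\star)$ leaves $U$ and \eqref{eq:dyn} unchanged. For linear models, \eqref{eq:dyn} also commutes with $x\mapsto-x$.

\paragraph{Notation for linear models}
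Write $p_t=\xi_td_t$, where $\xi_t\in(0,\frac14]$ is a value of $\sigma'$ between $s_t$ and $a_t$. Since $(1-\kappa)a_t=u_t-\kappa d_t$, the dynamic gives
\begin{align}
a_{t+1}&=a_t+Ap_t-\rho\lambda_t, & s_{t+1}&=s_t+\rho p_t-B\lambda_t,\label{eq:as}\\
u_{t+1}&=u_t+\alpha\xi_td_t, & d_{t+1}&=\big[1+(A-\rho)\xi_t-\rho\sigma'(s_t)\big]d_t+B\sigma'(s_t)u_t.\label{eq:ud}
\end{align}
The component of $x_t$ orthogonal to $\theta$ and $\theta^\star$ is constant. We will use the implication
\begin{equation}\label{eq:star}
(x_t)\text{ is bounded and }d_t\ge0\text{ for all large }t\quad\Longrightarrow\quad(u_t,d_t)\to(0,0).
\end{equation}
Indeed, $u_t$ is then eventually monotone and so converges. As $\xi_t$ and $\sigma'(s_t)$ are bounded below, \eqref{eq:ud} gives first $d_t\to0$ and then $u_t\to0$.

\paragraph{Notation for networks}
Only the projection of $x_t$ onto a finite-dimensional space $E$ moves, so we work in $E$. Let $\cH$ be a finite family of affine hyperplanes $H\subset E$, with unit normals $\mathbf n_H$. A \emph{chamber} is the closure of a component of $E\setminus\bigcup\cH$. A function is \emph{adapted} if it is affine on every chamber. Choose $\cH$ so that $f$ and $f^\star$ are adapted, and so that $\cH$ contains the zero set of every nonconstant affine function appearing as a piece of $f^\star$.

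Let $L\ge1$ be a Lipschitz constant for both networks. Let $\nu$ be the least norm of a nonzero slope of $f^\star$, or $1$ if there is none. For $\cS\subset\cH$, let $P_\cS$ be the orthogonal projection onto $\{\mathbf n_H:H\in\cS\}^\perp$, and let $P_\cS^\perp=I-P_\cS$. An adapted function $h$ has finitely many intercepts, so
\begin{equation}\label{eq:euler}
h(x)=\ip{v}{x}+O(1)\qquad\text{uniformly in }x\in E,\ v\in\partial h(x).
\end{equation}

\subsection{Proofs in Section~\ref{sec:main}}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
\emph{Bounded trajectories.} Both $\ip{\Delta}{\theta_\perp}$ and $\ip{\Delta}{\theta-\theta^\star}$ are positive. So if $\err_t\to0$, then $u_t\ne0$ eventually and $d_t/u_t$ has a positive limit. If the trajectory were also bounded, $\xi_t$ would be bounded below, and $u_{t+1}=u_t(1+\alpha\xi_td_t/u_t)$ would grow geometrically. This is a contradiction.

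\emph{If $(x_t)$ is unbounded, so is $(u_t)$.} Suppose $|u_t|\le C$ for all $t$. Then $\lambda_t=(u_t+\kappa s_t)\sigma'(s_t)$ is bounded, so $s_t$ has bounded increments. By symmetry it suffices to bound $s_t$ from above.

Let $\kappa>0$. For $s_t\ge0$ we have $p_t\le\sigma(-s_t)\le2\sigma'(s_t)$, so $s_{t+1}-s_t\le\sigma'(s_t)(2\rho-Ba_t)$. This is negative when $s_t$ is large, so $s_t$ is bounded above.

Let $\kappa\le0$. For $s_t\ge C+1$ we have $p_t\le\sigma(C)-\sigma(C+1)<0$. If $\sup s_t=\infty$, there are arbitrarily long runs of such times. Since $u_{t+1}-u_t=\alpha p_t$, this contradicts $|u_t|\le C$.

\emph{Rates.} Let the trajectory be unbounded. By symmetry assume $\sup u_t=\infty$. As $u_t$ has bounded increments, there is a time with $u_{t+1}>u_t\ge u_*$, where $u_*$ comes from Lemma~\ref{lem:far}. At that time $d_t>0$, so the estimates \eqref{eq:esc} hold for all large $t$. In particular $p_t\to1$ and $u_t\sim\alpha t$.

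If $\rho>0$, then $a_{t+1}/a_t\to1$ and \eqref{eq:as} give $\log(q_{t+1}/q_t)\ge\rho/2-Bq_t$ for large $t$. Hence $q_{t+1}\ge\min\{q_t,\frac{\rho}{2B}e^{-BK'}\}$. So $q_t$ stays between positive constants, and $s_t=-\log t+O(1)$.

If $\rho=0$, then $a_t\sim At$ and
\[
e^{-s_{t+1}}-e^{-s_t}=e^{-s_t}(e^{B\lambda_t}-1)\ge Ba_t/4 .
\]
Thus $e^{-s_t}\ge ct^2$ and $\lambda_t\to0$. The same increment is then asymptotic to $Ba_t$, so $e^{-s_t}\sim ABt^2/2$ and $s_t=-2\log t+O(1)$.

In both cases $\ip{x_T}{\Delta}\sim\gamma T\|\theta_\perp\|$, and the component of $x_T$ orthogonal to $\Delta$ has norm asymptotic to $|s_T|/\|\theta^\star\|$. Therefore $\err_T\sim s_T^2/(2\alpha BT^2)$, where $\alpha B=AB-\rho^2$.

If $\rho<0$, then $s_{t+1}-s_t\le\rho p_t\to\rho$. So $\lambda_t$ and $1-p_t\le e^{-a_t}+e^{s_t}$ are summable, and $x_T-\gamma T\theta$ converges. This gives $\err_T=O(T^{-2})$.
\end{proof}

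\begin{proof}[Proof of Theorem~\ref{thm:escape}]
\emph{Part (a).} The bracket in \eqref{eq:ud} is affine in $(\xi_t,\sigma'(s_t))\in[0,\frac14]^2$. Its corner values are
\[
1,\qquad 1-\rho/4,\qquad 1+(A-\rho)/4,\qquad 1+(A-2\rho)/4 .
\]
They are nonnegative, because $\rho\le4$, $\rho-A\le B/4$ and $2\rho-A\le B\le4$. So the quadrant $\{u,d\ge0\}$ is invariant. From any nonzero point of it, $u$ is positive after one step and nondecreasing afterwards. By \eqref{eq:star} the trajectory is unbounded. With symmetry, this proves the second claim.

A bounded trajectory therefore satisfies $u_td_t<0$ or $u_t=d_t=0$ at each time. If $\kappa=1$, then $u=d$, so its starting point lies on a line and we are done. Let $\kappa\ne1$. Then $a_t=\tau_ts_t$ for some $\tau_t$ between $\kappa$ and $1$, and
\[
s_{t+1}=s_t\big[1-\rho\xi_t(1-\tau_t)-B\tau_t\sigma'(s_t)\big].
\]
This bracket is at least $1-B/4$ if $\kappa<1$, and at least $1-\rho/4$ if $\kappa>1$. So $s_t$ never changes sign, and neither does $d_t=(\tau_t-1)s_t$. By \eqref{eq:star} and symmetry, $(u_t,d_t)\to0$.

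It remains to show that convergence to the origin is exceptional. The argument is the usual one for saddle points \citep{lee}, adapted to a map that may not be invertible. Let $F$ be the update map on $\mathrm{span}\{\theta,\theta^\star\}$. Its derivative $J$ at $0$ is symmetric. By \eqref{eq:ud}, $\det(J-I)=-\alpha B/16<0$ and $\operatorname{tr}J\ge1$. So its eigenvalues satisfy $\mu_+>\max\{1,|\mu_-|\}$. Pick $\varepsilon>0$ with $\mu_+-2\varepsilon>\max\{1,|\mu_-|+2\varepsilon\}$, and a closed ball about $0$ on which $\|DF-J\|\le\varepsilon$.

Let $N$ be the closed set of points whose trajectories stay in this ball. Suppose the difference of two such trajectories has eigencomponents with $|h_-|\le|h_+|$. This inequality persists, and $|h_+|$ is multiplied by at least $\mu_+-2\varepsilon$ at each step. Hence the trajectories coincide. So $N$ meets each line in the $\mu_+$ direction at most once, and $N$ is null by Fubini's theorem. The function $\det DF$ is real analytic and tends to $1$ along $a=s\to\infty$. Thus $F$ is a local diffeomorphism outside a null set, and preimages of null sets are null. Every bounded trajectory starts in the null set $\bigcup_nF^{-n}(N)$.

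\emph{Part (b).} This follows from Lemma~\ref{lem:far} and symmetry.

\emph{Part (c).} Take $a_0>0$ and put $\tilde u_t=(1+r)u_t$. Then $\tilde u_0=ra_0>0$ and $d_0=0$. Equation \eqref{eq:ud} becomes
\[
d_{t+1}-\tilde u_t=\big(1-\eta\sigma'(s_t)\big)(d_t-\tilde u_t).
\]
For $\eta\le8$ the first factor lies in $[-1,1]$. Hence $0\le d_t\le2\tilde u_t$ implies $0\le d_{t+1}\le2\tilde u_t\le2\tilde u_{t+1}$. So $d_t\ge0$ and $u_t\ge u_0>0$ for all $t$. By \eqref{eq:star} the trajectory is unbounded.

\emph{Part (d).} By the proof of Theorem~\ref{thm:linear}, an unbounded trajectory has $a_t\to+\infty$ or $a_t\to-\infty$. In the first case $\sup q_t<K$ for some $K\ge1$. The trajectory then enters the open set $\{a>R,\ ae^s<K\}$, with $R$ given by Lemma~\ref{lem:trap}. So the starting points of each kind form an open set. By connectedness, it suffices to find arbitrarily small $a_0>0$ of both kinds.

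Let $r\ge1$, $k=\eta/4>2$ and $z_t=(\sqrt r\,a_t,d_t)$. Then $z_{t+1}=J_tz_t$, and we compare $J_t$ with its value $J$ at the origin:
\[
J_t=\begin{pmatrix}1-\eta\sigma'(s_t)&\eta\sqrt r\,\xi_t\\ \eta\sqrt r\,\sigma'(s_t)&1\end{pmatrix},\qquad
J=\begin{pmatrix}1-k&k\sqrt r\\k\sqrt r&1\end{pmatrix}.
\]
Since $\operatorname{tr}J<0$, the matrix $J$ has a strictly dominant eigenvalue $-\mu$, with $\mu=\|J\|\ge k\sqrt r$. Its unit eigenvector tends to $\pm(1,-1)/\sqrt2$ as $r\to\infty$. From $|\sigma'(s)-\frac14|\le s^2/16$ and $|a_t|,|s_t|\le\sqrt2\|z_t\|$ we get $\|J_t-J\|\le\mu\|z_t\|^2$.

Start at $z_0=\mu^{-n}(1,0)$ and put $y_t=\mu^{n-t}z_t$. Then
\[
\|y_{t+1}-(J/\mu)y_t\|\le\mu^{-2(n-t)}\|y_t\|^3 .
\]
For $\mu\ge3$, induction gives $\|y_t-(J/\mu)^t(1,0)\|\le8/(\mu^2-1)\le1$ for $t\le n$. So if $r$ is large, and $n$ is large depending on $r$, then $z_n$ is within $\frac14$ of $(-1)^n(\frac12,-\frac12)$.

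Let $n$ be even. Then $|a_{n+1}|\le2\eta$ and $d_{n+1}\ge k\sigma'(2)\sqrt r-1$. While $-2\eta\le a_t\le0$ and $d_t\ge d_{n+1}-1$, we have for large $r$
\[
\tfrac12\eta\,\sigma(-2\eta)\le a_{t+1}-a_t\le2\eta,\qquad |d_{t+1}-d_t|\le2\eta^2re^{-d_t}.
\]
The last bound tends to $0$ as $r\to\infty$. After a number of steps bounded in terms of $\eta$, we therefore reach $0<a_t\le2\eta$ with $d_t\ge d_{n+1}-1$. For large $r$ this point lies in
\[
G=\{a>0,\ s\le-\log\eta,\ d\ge S+1/\sigma'(S)\},\qquad S=\eta+\log\eta .
\]
The set $G$ is invariant. Indeed, on $G$ we have $\eta\sigma'(s)\le1$, so $a$ stays positive and $d$ increases. If $s\le-S$, then $s$ grows by at most $\eta$. Otherwise $\lambda=(d+s)\sigma'(s)\ge1$, and $s$ decreases. By \eqref{eq:star} a trajectory in $G$ is unbounded, so $a_t\to+\infty$. For odd $n$, symmetry gives $a_t\to-\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:net}]
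By symmetry and a time shift, assume $t_0=0$ and $a_0>0$. Then \eqref{eq:enter} gives $q_0\le1$, and Lemma~\ref{lem:trap} gives \eqref{eq:esc}. In particular $\|x_t\|=\Theta(t)$. Steps 1--4 use only \eqref{eq:esc}.

For $z\in E$, let $\cH_z=\{H\in\cH:\ip{\mathbf n_H}{z}=0\}$ and $P_z=P_{\cH_z}$, so that $P_zz=z$. Let $D_z$ be the component of $E\setminus\bigcup(\cH\setminus\cH_z)$ that contains all large positive multiples of $z$. It is convex and stable under adding positive multiples of $z$. By Lemma~\ref{lem:slopes}, $g(z):=P_zv$ is the same for all $x\in D_z$ and $v\in\partial f(x)$. The map $g$ has finite range and is constant on open rays. Let $W$ consist of the nonzero solutions of $g(w)=w$, together with those for $-f$.

\emph{Step 1: limit curves.} By the Arzel\`a--Ascoli theorem, any sequence $n_k\to\infty$ has a subsequence along which
\[
x_{\lfloor n_k\tau\rfloor}/n_k\to z(\tau),\qquad a_{\lfloor n_k\tau\rfloor}/n_k\to\phi(\tau)
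\]
locally uniformly in $\tau\ge0$. The limits are Lipschitz, and for $\tau>0$ we have $\phi(\tau)>0$ and $z(\tau)\ne0$.

Fix $\tau>0$ and write $\bar z=z(\tau)$. For $k$ large and $t/n_k$ near $\tau$, the point $x_t$ lies in $D_{\bar z}$, at distance of order $n_k$ from every hyperplane outside $\cH_{\bar z}$. Summing Lemma~\ref{lem:step}, and applying Lemma~\ref{lem:slopes} and \eqref{eq:euler}, we obtain for $\tau'$ near $\tau$
\begin{gather*}
P_{\bar z}\big(z(\tau')-\bar z\big)=\gamma(\tau'-\tau)g(\bar z),\qquad \phi(\tau)=\ip{g(\bar z)}{\bar z},\\
\big|\phi(\tau')-\phi(\tau)-\ip{g(\bar z)}{z(\tau')-\bar z}\big|\le L\big\|P_{\bar z}^\perp\big(z(\tau')-\bar z\big)\big\| .
\end{gather*}
The derivative of the Lipschitz function $\ip{\mathbf n_H}{z(\cdot)}$ vanishes almost everywhere on its zero set. So $P_z^\perp\dot z=0$ almost everywhere, and hence almost everywhere
\[
\dot z=\gamma g(z),\qquad \gamma\dot\phi=\|\dot z\|^2,\qquad \gamma\phi=\ip{z}{\dot z}.
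\]
The normalized value $m=\phi/\|z\|$ therefore satisfies
\[
\dot m=\frac{\|\dot z\|^2-\ip{\dot z}{z/\|z\|}^2}{\gamma\|z\|}\ge0 .
\]
If $m$ is constant on an interval, then $\dot z$ is parallel to $z$ almost everywhere there. In that case $z$ has constant direction, and $m=\|g(z)\|$ lies in the finite set $V=\{\|g(y)\|:y\in E\}$.

\emph{Step 2: convergence of $x_t/t$.} For large $t$ put $m_t=a_t/\|x_t\|$. This sequence is bounded and has increments $O(1/t)$. Suppose it does not converge, and choose $\liminf m_t<\ell'<\ell<\limsup m_t$ with $\ell\notin V$. There are times $n_k<n_k'$ tending to infinity such that $m_{n_k}\ge\ell$, $m_t<\ell$ on $(n_k,n_k']$, and $m_{n_k'}\le\ell'$. The increment bound gives $n_k'\ge(1+\delta)n_k$ for a fixed $\delta>0$. A limit curve along $n_k$ has $m(1)=\ell$ and $m\le\ell$ on $[1,1+\delta]$. By Step 1, $m$ is constant there and $\ell\in V$, a contradiction.

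So $m_t$ converges, and $m$ is constant on every limit curve. Each curve then has constant direction, and integration from $z(0)=0$ gives $z(1)=\gamma g(z(1))$. Thus all limit points of $x_t/(\gamma t)$ lie in $W$. This sequence is bounded, its increments vanish, and $W$ is finite. Hence it converges to some $w$ with $g(w)=w\ne0$.

\emph{Step 3: the rate.} Put $h=f-\ip{w}{\cdot}$ and $z_t=x_t-\gamma tw=o(t)$. Choose $t_1\ge2$ so that, for $t\ge t_1$, we have $x_t\in D_w$ and every hyperplane within $(2/\nu)\log a_t$ of $x_t$ belongs to $\cH_w$. For $t_1\le t\le T$ let
\[
y_t=x_t+\gamma(T-t)w .
\]
The points $x_t$ and $y_t$ both lie in $D_w$ and have the same signed distance to each $H\in\cH_w$. Hence $v_t-w\in\partial h(y_t)$. Also $h(y_t)=h(x_t)$, by Lemma~\ref{lem:slopes} and $g(w)=w$. Finally,
\[
y_{t+1}-y_t-\gamma(v_t-w)=x_{t+1}-x_t-\gamma v_t .
\]
By Lemma~\ref{lem:step}, Lemma~\ref{lem:ascent} applies to $h$ and $(y_t)$, with $\delta_t=\gamma$, $\epsilon=O(\log T)$ and $e_t=O(1/t)$. Since $y_T-y_{t_1}=z_T-z_{t_1}$, it gives
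\begin{equation}\label{eq:hlower}
h(x_T)\ge c\|z_T\|-C\log T\qquad\text{for all }T\ge t_1 .
\end{equation}

We now take the inner product of $z_t$ with each term of
\[
(z_{t+1}-z_t)/\gamma=(v_t-w)-(1-p_t)v_t-\lambda_tv_t^\star .
\]
As $\ip{w}{v_t-w}=0$, the first term contributes $\ip{x_t}{v_t-w}=h(x_t)+O(1)$. The second contributes $O(1)$. For the third, $\mu^\star=\ip{w}{v_t^\star}$ does not depend on $t\ge t_1$, by Lemma~\ref{lem:slopes}. Equation \eqref{eq:euler} gives $s_t=\gamma\mu^\star t+\ip{z_t}{v_t^\star}+O(1)$. If $\mu^\star\neq0$, then $\lambda_t$ is exponentially small. If $\mu^\star=0$, then $\ip{z_t}{v_t^\star}=s_t+O(1)$ is bounded above, while $0\le\lambda_t\le K'$. In both cases the third contribution is bounded below. With \eqref{eq:hlower} and new constants,
\[
\ip{z_t}{z_{t+1}-z_t}\ge c\|z_t\|-C\log t .
\]
Suppose $\|z_t\|\ge(2C/c)\log t$ at a large time $t$. Then $\|z_{t+1}\|\ge\ip{z_{t+1}}{z_t}/\|z_t\|\ge\|z_t\|+c/2$, so the supposition holds at $t+1$ as well. By induction $\|z_t\|$ grows linearly, contradicting $z_t=o(t)$. Hence $z_t=O(\log t)$.

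\emph{Step 4: part (a).} By homogeneity and piecewise linearity, $\partial f(x_t)=\partial f(x_t/(\gamma t))\subset\partial f(w)$ for large $t$, and likewise for $f^\star$. We have $w=\lim_TT^{-1}\sum_{t<T}(p_tv_t-\lambda_tv_t^\star)$. Pass to a subsequence along which the averages of $\lambda_t$ converge to some $\bar\lambda\ge0$. As $p_t\to1$ and subdifferentials are compact and convex, $w\in\partial f(w)-\bar\lambda\partial f^\star(w)$. Also $f^\star(w)=\lim s_t/(\gamma t)\le0$. If this limit is negative, then $\lambda_t\to0$ and $\bar\lambda=0$.

\emph{Step 5: part (b).} Assume only that $U(x_0)\ge R$ and, by symmetry, that $a_0\ge0$. Since $U(x_0)=\log(1+e^{-a_0})+a_0\sigma(-s_0)$, we have $a_0\sigma(-s_0)\ge R-1$. So $a_0$ is large and $s_0\le\log a_0$. Put $L_f=\Lip(f)$ and $K=\max\{1,16L_f/\|\theta^\star\|\}$. Let $n$ be the first time with $s_n\le\log(K/a_0)$. We claim that for $t<n$,
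\[
\|x_t-x_0\|\le3(s_0-s_t)/\|\theta^\star\| .
\]
Suppose this holds at $t<n$. Then $s_t\le s_0$ and $\|x_t-x_0\|\le6\log a_0/\|\theta^\star\|$, so $a_t\in[a_0/2,2a_0]$ for large $R$. If $s_t\le0$, then $\lambda_t\ge q_t/4\ge K/8$. If $s_t>0$, then $\lambda_t\ge a_0\sigma(-s_0)/4\ge K/8$ for large $R$. Hence $L_f\le\lambda_t\|\theta^\star\|/2$, which gives
\[
s_t-s_{t+1}\ge\tfrac12\gamma\lambda_t\|\theta^\star\|^2,\qquad \|x_{t+1}-x_t\|\le\tfrac32\gamma\lambda_t\|\theta^\star\| .
\]
This proves the claim by induction and shows that $n$ is finite. If $n>0$, then
\[
|a_n-a_{n-1}|\le\gamma L_f^2+\tfrac14\gamma L_f\|\theta^\star\|\,a_{n-1}.
\]
Since $\gamma L_f\|\theta^\star\|<4$, for large $R$ we get $ca_0\le a_n\le5a_0$ with a fixed $c>0$, and so $q_n\le5K$. The same is clear if $n=0$. Lemma~\ref{lem:trap} now gives \eqref{eq:esc} from time $n$ on.
\end{proof}

\subsection{Technical Lemmas for Section~\ref{sec:main}}\label{sec:lemmas}

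\begin{lemma}[Projected slopes]\label{lem:slopes}
Let $h$ be adapted, let $\cS\subset\cH$, and let $D$ be a nonempty convex set that meets no hyperplane of $\cH\setminus\cS$. Then $g=P_\cS v$ is the same for all $x\in D$ and $v\in\partial h(x)$. It belongs to a finite set depending only on $(h,\cH)$, and
\[
|h(y)-h(x)-\ip{g}{y-x}|\le\Lip(h)\,\|P_\cS^\perp(y-x)\|\qquad\text{for }x,y\in D.
\]
\end{lemma}
\begin{proof}
The set $D$ lies in one component of $E\setminus\bigcup(\cH\setminus\cS)$. Two chambers meeting this component are joined within it by a generic segment, which crosses hyperplanes of $\cS$ one at a time. Across $H$, continuity forces the slope to change by a multiple of $\mathbf n_H$. So all these slopes have the same projection. There are finitely many slopes and projections. The inequality follows by integrating along $[x,y]$.
\end{proof}

\begin{lemma}[Ascent inequality]\label{lem:ascent}
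For each adapted $h$ there are $c,C>0$, depending only on $(h,\cH)$, with the following property. Let $y_m,\dots,y_n\in E$ and $\epsilon>0$, and put $\cS_t=\{H\in\cH:\operatorname{dist}(y_t,H)\le\epsilon\}$. Suppose that for $m\le t<n$ there are $\delta_t,e_t\ge0$ and $\zeta_t\in\partial h(y_t)$ with
\[
\|y_{t+1}-y_t\|\le\epsilon,\qquad \|P_{\cS_t}(y_{t+1}-y_t-\delta_t\zeta_t)\|\le e_t .
\]
Then
\begin{equation}\label{eq:ascent}
h(y_n)-h(y_m)\ge c\Big(\|y_n-y_m\|+\chi\sum_{m\le t<n}\delta_t\Big)-C\Big(\epsilon+\sum_{m\le t<n}e_t\Big)
\end{equation}
holds with $\chi=0$. It holds with $\chi=1$ if $|h(y_t)|\ge C(1+\epsilon)$ for all $m\le t\le n$.
\end{lemma}
\begin{proof}
Let $D$ be the convex hull of the path, and let $\cS$ consist of the hyperplanes within distance $\epsilon$ of $D$. By induction on $k$, we find constants $c_k,C_k$ that work whenever $|\cS|\le k$. Let $g$ be given by Lemma~\ref{lem:slopes}, and write
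\[
\Sigma(i,j)=\sum_{i\le t<j}\delta_t,\qquad \mathcal E(i,j)=\sum_{i\le t<j}e_t,\qquad \Lambda(i,j)=\|y_j-y_i\|+\chi\Sigma(i,j).
\]
Note that $\Lambda$ is subadditive over consecutive intervals.

\emph{Endpoints near all hyperplanes.} Fix $Q\ge1$. Suppose $i\le j$, and $y_i,y_j$ are within $Q\epsilon$ of every $H\in\cS$. Below, $C'$ denotes constants depending only on $(h,\cH,Q)$. The normals of $\cS$ span the range of $P_\cS^\perp$, so
\[
\|P_\cS^\perp(y_j-y_i)\|\le C'\epsilon,\qquad \|P_\cS^\perp y_i\|\le C'(1+\epsilon).
\]
Since $\cS_t\subset\cS$, we also have $\|P_\cS(y_j-y_i)-\Sigma(i,j)g\|\le\mathcal E(i,j)$. With Lemma~\ref{lem:slopes}, these bounds give
\begin{align*}
h(y_j)-h(y_i)&\ge\|g\|^2\Sigma(i,j)-C'\big(\epsilon+\mathcal E(i,j)\big),\\
\|y_j-y_i\|&\le\|g\|\Sigma(i,j)+C'\big(\epsilon+\mathcal E(i,j)\big).
\end{align*}
The vector $g$ lies in a finite set. So if $g\neq0$, we get \eqref{eq:ascent} on $[i,j]$ for both values of $\chi$. If $g=0$, we get it for $\chi=0$. Moreover, if $g=0$ then $|h(y_i)|\le C'(1+\epsilon)$ by \eqref{eq:euler}, so a large $C_k$ excludes this case when $\chi=1$. For $k=0$ the assumption on the endpoints is vacuous, and the base case follows.

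\emph{Induction step.} Put $\varrho=2C_{k-1}/c_{k-1}$, and take $C_k\ge C_{k-1}$. Call a time $t$ \emph{central} if $y_t$ is within $(\varrho+2)\epsilon$ of every $H\in\cS$.

Suppose $[i,j)$ contains no central time. Cut $[i,j]$ into consecutive blocks. Each block ends when the path is first at distance at least $\varrho\epsilon$ from the block's starting point, or at time $j$. A block stays within $(\varrho+1)\epsilon$ of its starting point, which is not central. So its convex hull is at distance more than $\epsilon$ from some $H\in\cS$, and the induction hypothesis applies to it. Every block except the last has $C_{k-1}\epsilon\le\frac12c_{k-1}\Lambda$. Summing over the blocks gives
\[
h(y_j)-h(y_i)\ge\tfrac12c_{k-1}\Lambda(i,j)-C_{k-1}\big(\epsilon+\mathcal E(i,j)\big).
\]
If $[m,n)$ contains no central time, we are done. Otherwise let $i$ and $j-1$ be its first and last central times. Apply the last display on $[m,i]$ and on $[j,n]$. Apply the endpoint estimate with $Q=\varrho+3$ on $[i,j]$. The sum of the three bounds is \eqref{eq:ascent}.
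\end{proof}

\begin{lemma}[Projected steps]\label{lem:step}
Suppose $a_t\ge1$ and $q_t\le K'$. If $\cS\subset\cH$ contains every hyperplane of $\cH$ within distance $(2/\nu)\log a_t$ of $x_t$, then
\[
\|P_\cS(x_{t+1}-x_t-\gamma v_t)\|\le\gamma L(K'+2)/a_t .
\]
\end{lemma}
\begin{proof}
We have $0\le1-p_t\le e^{-a_t}+e^{s_t}\le(1+K')/a_t$. If $|s_t|>2\log a_t$, then $\lambda_t\le1/a_t$. Otherwise, each nonconstant piece of $f^\star$ at $x_t$ vanishes on a hyperplane within $|s_t|/\nu$ of $x_t$. That hyperplane belongs to $\cS$, and the slope of the piece is normal to it. So $P_\cS v_t^\star=0$. In both cases the bound follows from \eqref{eq:dyn}.
\end{proof}

\begin{lemma}[Trapping]\label{lem:trap}
There is $\gamma_0\in(0,\infty]$ such that, for $\gamma<\gamma_0$ and $K=1$, there are $R,K'$ with the following property. If $a_0\ge R$ and $q_0\le K$, then
\begin{equation}\label{eq:esc}
\begin{gathered}
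a_t=\Theta(t),\qquad \|x_{t+1}-x_t\|=O(1),\qquad s_t\le0,\\
0<q_t/4\le\lambda_t\le q_t\le K',\qquad 1-p_t=O(1/t).
\end{gathered}
\end{equation}
If $f^\star$ is linear and nonzero, this holds for every $\gamma>0$ and every $K\ge1$.
\end{lemma}
\begin{proof}
\emph{Constants.} If $f^\star=\ip{\cdot}{\theta^\star}\ne0$, put $B=\gamma\|\theta^\star\|^2$ and $K'=\max\{K,(4/B)e^{\gamma L^2}\}$. Otherwise, let $c^\star,C^\star$ be the constants of Lemma~\ref{lem:ascent} for $-f^\star$, and put
\[
K_1=\max\{1,4(C^\star L+1)/c^\star\},\qquad K'=3K_1 .
\]
In both cases let $M=\gamma L(1+K')$, which bounds the step at any time with $0\le q_t\le K'$. In the second case choose $\gamma_0$ so that $\gamma+(L+C^\star)M\le1$ for $\gamma<\gamma_0$. The constant $R$ is chosen last, and large. Let $n\in[1,\infty]$ be the first time with $q_n>K'$.

\emph{Growth of $a_t$ up to time $n$.} Suppose $m\le n$ and $a_m\ge a_0$, and put $N=\lfloor a_m/(2LM)\rfloor$. By induction, $a_m/2\le a_t\le3a_m/2$ for $m\le t\le\min\{n,m+N\}$. Suppose $m+N\le n$. By Lemma~\ref{lem:step}, we may apply Lemma~\ref{lem:ascent} to $f$ on $[m,m+N]$, with
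\[
\delta_t=\gamma,\qquad \epsilon=(2/\nu)\log(2a_m),\qquad e_t=2\gamma L(K'+2)/a_m .
\]
For large $R$ we have $\epsilon\ge M$, and the choice $\chi=1$ is allowed. Hence
\[
a_{m+N}-a_m\ge c\gamma N-O(\log a_m)\ge c\gamma N/2 ,
\]
with constants independent of the trajectory. Concatenate such windows, starting from $m=0$. Each window starts with $a_m\ge a_0+c\gamma m/2$ and has length at most $a_m/(2LM)$. So $a_t\ge\max\{a_0/2,c't\}$ for $t\le n$, for some $c'>0$.

For $t<n$ and large $R$, it follows that
\[
s_t\le\log(2K'/R)\le0,\qquad q_t/4\le\lambda_t\le q_t,\qquad \log(a_{t+1}/a_t)\le\min\{1,\gamma\}.
\]
Also $1-p_t\le(1+K')/a_t$. So it remains to prove $n=\infty$. Suppose $n$ is finite.

\emph{Linear $f^\star$.} With $q=q_{n-1}$ we have $q_n\le q\exp(1+\gamma L^2-Bq/4)\le(4/B)e^{\gamma L^2}\le K'$, a contradiction.

\emph{General $f^\star$.} Let $m<n$ be the last time with $q_m\le K_1$. Apply Lemma~\ref{lem:ascent} to $-f^\star$ on $[m+1,n]$, with $\delta_t=\gamma\lambda_t\ge\gamma K_1/4$, $e_t=\gamma L$ and $\epsilon=M$. On this interval $|s_t|\ge\log(R/(2K'))-LM$, so $\chi=1$ is allowed for large $R$. By the choice of $K_1$,
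\[
s_n-s_{m+1}\le-\gamma(n-m-1)+C^\star M .
\]
Adding the increments of $\log a_t$ gives
\[
\log q_n\le\log q_{m+1}+C^\star M\le\log K_1+\gamma+LM+C^\star M\le\log K_1+1<\log K' ,
\]
again a contradiction.
\end{proof}

\begin{lemma}[Distant points are trapped]\label{lem:far}
For linearly independent linear models and any $\gamma>0$, there is $u_*$ such that $u_0\ge u_*$ and $d_0\ge0$ imply \eqref{eq:esc} for all large $t$.
\end{lemma}
\begin{proof}
Put $K=\max\{1,4(|\rho|+1)/B\}$, and take $R\ge\max\{1,4\kappa\}$ from Lemma~\ref{lem:trap}. Suppose, for a contradiction, that the trajectory never enters $\mathcal T=\{a\ge R,\ ae^s\le K\}$.

\emph{The trajectory reaches $a<R$.} Suppose $u_t\ge u_0$ and $s_t\le s_0$. If $\kappa\le1$, then $d_t=u_t-(1-\kappa)s_t\ge d_0\ge0$. Suppose also that $a_t\ge R$. Then $d_t\ge0$ for $\kappa>1$ too: use the same formula if $s_t\ge0$, and $d_t=a_t-s_t$ if $s_t<0$. So $u_{t+1}\ge u_t$. Furthermore:
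\begin{itemize}
\item If $s_t\ge0$, then $0\le p_t\le2\sigma'(s_t)$ and $BR\ge4\rho$ give $s_{t+1}-s_t\le-\frac12BR\,\sigma'(s_0)$.
\item If $s_t<0$, then $\lambda_t\ge q_t/4>K/4$ gives $s_{t+1}-s_t\le-1$.
\end{itemize}
So as long as $a_t\ge R$, the sequence $u_t$ is nondecreasing and $s_t$ decreases at least linearly. This cannot last forever, since $a_t\le u_0+\alpha t+|\kappa s_t|$ would force $q_t\to0$. Let $n$ be the first time with $a_n<R$. Then $u_n\ge u_*$. If $\kappa\le0$, then $d_n\ge0$ and $(1-\kappa)a_n=u_n-\kappa d_n\ge u_*$, which is a contradiction for large $u_*$. From now on let $\kappa>0$.

If $\kappa>1$, then $|s_n|\le C_1u_n$ with $C_1$ independent of $u_*\ge R$. Indeed, $s_n<0$. For $n=0$ the bound follows from $d_0\ge0$. For $n>0$ it follows from $s_n\ge s_{n-1}-B\lambda_{n-1}$, together with $s_{n-1}\ge-u_{n-1}/\kappa$, $\lambda_{n-1}\le u_{n-1}+\kappa$ and $u_{n-1}\le u_n$.

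\emph{The trajectory cannot avoid $\mathcal T$ afterwards.} Let $\mathcal L=\{a\le R,\ u\ge u_*/2\}$, which contains the point at time $n$. On $\mathcal L$ we have $s\le(R-u_*/2)/\kappa$ and $\kappa s\le a\le R$. For large $u_*$ this gives $|\lambda|\le1$. So steps from $\mathcal L$ change $a$ and $s$ by at most $C_2=A+B+\rho$.

For large $u_*$, every step from $\mathcal L$ strictly increases $s$:
\begin{itemize}
\item If $a\ge0$, then $p\ge\frac14$ and $\lambda\le Re^s$, so $\rho p>B\lambda$.
\item If $s\le a<0$, then $p\ge0>\lambda$.
\item If $a<s$, which requires $\kappa>1$, then $|p|\le2\sigma'(s)$ and $-\lambda\ge|s|\sigma'(s)$. So $s$ increases by at least $(B|s|-2\rho)\sigma'(s)$, while $u$ decreases by at most $2\alpha\sigma'(s)$.
\end{itemize}
In the first two cases $u$ does not decrease. In the third, for large $u_*$, it decreases by at most $1/(2C_1)$ times the increase of $s$.

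Suppose the trajectory is in $\mathcal L$ at times $n,\dots,t$. Then $s_{t+1}<0$, so $s$ has increased by at most $|s_n|$ in total. Hence $u_{t+1}\ge u_n/2\ge u_*/2$. Also $a_{t+1}\le R+C_2$, so $q_{t+1}\le K$ for large $u_*$. As $\mathcal T$ is avoided, $a_{t+1}<R$. By induction the trajectory stays forever in $\mathcal L\cap\{s\ge s_n\}$. This is a compact subset of the $(a,s)$ plane, on which the increment of $s$ has a positive minimum. This is a contradiction.
\end{proof}

\subsection{Proofs in Section~\ref{sec:learner}}

\begin{proof}[Proof of Corollary~\ref{cor:learner}]
The labels are independent with variance at most $\frac14$, and $\|\hat x^i\|=1$. So $\mathbb E\|\theta^{(1)}-\mathbb E\theta^{(1)}\|^2\le\beta^2/(4n)$. The map $x\mapsto(\sigma(\ip{x}{\theta})-\sigma(\ip{x}{\theta^\star}))x$ is continuous and even, so Theorem~\ref{thm:linear} gives $\mathbb E\theta^{(1)}\to\bar\theta$. For $\rho\ge0$, substitute $\ip{\Delta}{\theta}=\|\theta_\perp\|$ and $\ip{\Delta}{\theta^\star}=0$. For $\rho<0$, use $\ip{\Delta}{\theta}>0>\ip{\Delta}{\theta^\star}$.
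\end{proof}

\end{document}
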